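\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks[4]

\title{Exact worst-case $L^2$ convergence rates of kinetic Langevin dynamics by a Lyapunov framework based on velocity reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
With weak damping, the dynamical systems that model accelerated optimization are guaranteed only two thirds of their quadratic-case decay exponent on strongly convex functions.
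We show that this loss disappears when thermal noise is added and the error is measured by the $\chi^2$ divergence from equilibrium.
For the resulting kinetic Langevin dynamics with a smooth confining potential and constant damping $\gamma$, we construct a Lyapunov function that certifies every valid $L^2$ decay rate up to $\gamma/2$.
We use it to determine, for every $\gamma$, the exact worst-case rate over all dimensions and all such potentials with a given Poincar\'e constant $m$ and a given lower bound on the Hessian.
Among strongly convex potentials, quadratics are the worst case at every time, up to a universal factor.
Among convex potentials, the best rate that a constant damping can guarantee is $(2-\sqrt2)\sqrt m$.
For convex potentials and $\gamma(t)=r/t^\alpha$ with $0<\alpha\le1$, we prove that the $\chi^2$ divergence is $\mathrm{O}(\exp(-\int\gamma))$, with a constant independent of the dimension for fixed $m$.
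\end{abstract}

\section{Introduction}

Accelerated methods for minimizing a function $f:\R^n\to\R$ are modelled by the system
\begin{equation}
\label{eq:ode}
\ddot x+\gamma(t)\dot x+\nabla f(x)=0 .
\end{equation}
Constant damping corresponds to the heavy-ball method, and $\gamma(t)=r/t$ to Nesterov's method \cite{SBC}.
A basic question is whether the rate seen on quadratic functions persists for all $\mu$-strongly convex functions.

For \eqref{eq:ode} it does not.
With weak damping, the gap $f(x(t))-f_*$ of a quadratic function decays like $\exp(-\int\gamma)$.
For general strongly convex $f$ and $\gamma(t)=r/t^\alpha$, Tabei--Tanaka \cite{TT} prove the rate $\exp(-\frac23\int\gamma)$, which for $\alpha=1$ goes back to \cite{SBC}.
Following an idea of Aujol--Dossal--Rondepierre, they use Lyapunov functions of the form
\begin{equation}
\label{eq:TT}
a(t)\Bigl(f(x)-f_*-c(t)|x-x_*|^2+\tfrac12|\dot x+b(t)(x-x_*)|^2\Bigr),
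\end{equation}
where $x_*$ is the minimizer.
The factor $2/3$ cannot be improved for $r/t$ \cite{ADR19}, or for constant $\gamma<3\sqrt{\mu/2}$ \cite{ADR22,PT}.

We ask the same question for the counterpart of \eqref{eq:ode} that is used in sampling, the kinetic Langevin dynamics
\begin{equation}
\label{eq:sde}
\dd x=v\,\dd t,\qquad
\dd v=-\nabla f(x)\,\dd t-\gamma(t)v\,\dd t+\sqrt{2\gamma(t)}\,\dd B_t ,
\end{equation}
where $B$ is a Brownian motion.
In the whole paper, $f$ is $\mathrm{C}^\infty$ and bounded below, and $\e^{-f}$ is integrable.
The equilibrium of \eqref{eq:sde} is $\bar\pi=\pi\otimes\mathcal N(0,I)$ with $\pi\propto\e^{-f}\dd x$.
If $(x(t),v(t))$ has the law $(1+g(t))\bar\pi$, then its $\chi^2$ divergence from $\bar\pi$ is $\|g(t)\|^2$, where $\|\cdot\|$ is the norm of $L^2(\bar\pi)$.

\begin{dfn}[Convergence rate]
Let $\cH$ be the space of functions in $L^2(\bar\pi)$ with mean zero.
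For constant $\gamma>0$, let $P_t:g(0)\mapsto g(t)$ be the solution operator on $\cH$.
The convergence rate is
\[
\Lambda(f,\gamma)=-\lim_{t\to\infty}t^{-1}\log\|P_t\| .
\]
Thus the $\chi^2$ divergence decays with the exponent $2\Lambda(f,\gamma)$.
\end{dfn}

\begin{dfn}[The class $\cF(\mu,m)$]
Let $m>0$ and $-\infty<\mu\le m$.
A potential $f$, in any dimension, belongs to $\cF(\mu,m)$ if $\nabla^2f\succeq\mu I$ and the Poincar\'e inequality
$m\Var_\pi\phi\le\int|\nabla\phi|^2\dd\pi$ holds for all $\phi\in \mathrm{C}_c^\infty$.
\end{dfn}

\noindent
For $\mu>0$, the class $\cF(\mu,\mu)$ consists of all smooth $\mu$-strongly convex potentials \cite{BGL}.

Exponential convergence of \eqref{eq:sde} is the subject of hypocoercivity \cite{Villani,DMS}.
Cao--Lu--Wang \cite{CLW} found the correct order $\sqrt m$ of the rate for convex $f$ and suitably tuned damping.
Further proofs and explicit constants are given in \cite{EL,FLL}.
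Lu \cite{Lu} obtained the corresponding order for the relative entropy, and Borkowski--N\"usken \cite{BN} derived entropy estimates modelled on those for \eqref{eq:ode}.
The rate is known exactly in solvable cases such as quadratic $f$ \cite{GM}.
To our knowledge, its worst-case value on $\cF(\mu,m)$ has not been determined, even for strongly convex potentials.

In this paper, we determine it.
Put
\begin{equation}
\label{eq:theta}
\theta(\lambda)=\frac{\lambda(\gamma-\lambda)}{m}+\Bigl(1-\frac\mu m\Bigr)\frac{2\lambda}{2\gamma-\lambda},
\qquad
\lambda_*=\max\{\lambda\in[0,\gamma/2]:\theta(\lambda)\le1\}.
\end{equation}
The function $\theta$ is strictly increasing on $[0,\gamma/2]$.
Our main result (Theorem~\ref{thm:exact}) is that, for every constant $\gamma>0$,
\[
\inf_{f\in\cF(\mu,m)}\Lambda(f,\gamma)=\lambda_* .
\]
For $m=\mu$, this is the rate of the quadratic function $\mu|x|^2/2$.
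Hence the Bakry--\'Emery comparison with the Gaussian measure extends to the $L^2$ rate of \eqref{eq:sde}, with no loss and no upper bound on the Hessian.
Theorem~\ref{thm:strong} gives a version at finite times.
Both results rest on a variational characterization of the rates up to $\gamma/2$, which needs no convexity (Theorem~\ref{thm:general}).
Finally, for convex $f\in\cF(0,m)$ and the dampings $r/t^\alpha$ of \cite{TT}, we obtain the exponent $\int\gamma$ for the $\chi^2$ divergence (Theorem~\ref{thm:vanishing}).
These results concern \eqref{eq:sde} and do not improve the bounds for \eqref{eq:ode}.

Several ingredients are known.
Velocity reversal was used by H\'erau--Hitrik--Sj\"ostrand \cite{HHS} to show that small eigenvalues are real.
Schur complements were used in \cite{BFLS} to bound the inverse of the generator, and related variational formulas for non-reversible processes appear in \cite{KLO}.
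The test function in Lemma~\ref{lem:static} comes from \cite{DMS}, and its use with Bochner's formula follows \cite{CLW,FLL}.
The main new ingredient is the Lyapunov function \eqref{eq:E}, which turns such a static estimate into a decay rate without loss.

\section{Dynamical system with constant damping and general $f$}

The function $g(t)$ solves
\begin{equation}
\label{eq:FP}
\dot g=(A-\gamma N)g,\qquad
A=\nabla f\cdot\nabla_v-v\cdot\nabla_x,\qquad
N=v\cdot\nabla_v-\Delta_v .
\end{equation}
We write $h=\sum_{k\ge0}h_k$ for the expansion in Hermite polynomials of $v$, so that $Nh_k=kh_k$.
Let $h_+$ and $h_-$ be the parts of $h$ that are even and odd in $v$, and let $Rh=h_+-h_-$ be the velocity reversal.
We use the following facts:
\begin{equation}
\label{eq:structure}
A\text{ is skew-symmetric},\qquad AR=-RA,\qquad N\ge0,\qquad N\ge1\text{ on odd functions}.
\end{equation}

Let $\cC\subset\cH$ consist of the polynomials in $v$ with coefficients in $\mathrm{C}_c^\infty(\R^n)$, minus their means.
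This space is invariant under $A$, $N$, and the maps $h\mapsto h_k$.
For smooth $f$, the space $\mathrm{C}_c^\infty(\R^{2n})$ is a core for the generator $A-\gamma N$ in $L^2(\bar\pi)$ \cite[\S5.2]{HN}.
Truncating Hermite expansions shows that $\cC$ is a core in $\cH$.

The first lemma allows us to compute in finite dimensions.

\begin{lem}
\label{lem:galerkin}
There are finite-dimensional spaces $\cH^j\subset\cC$, with orthogonal projections $\Pi^j$, that have the following properties.
Each $\cH^j$ is invariant under $N$ and contains $Ah$ for every even $h\in\cH^j$.
If $\gamma(t)$ is positive and continuous, $g(t_0)\in\cH$, and
\[
\dot g^j=(\Pi^jA-\gamma N)g^j,\qquad g^j(t_0)=\Pi^jg(t_0),
\]
then $g^j(t)\to g(t)$ in $\cH$ for every $t\ge t_0$.
\end{lem}

\begin{proof}
Take a sequence that is dense in $\cC$ for the norm $\|h\|+\|Ah\|+\|Nh\|$.
Let $\cH^j$ be spanned by the Hermite components of its first $j$ terms, together with the Hermite components of $Ah$ for each even component $h$ so obtained.
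The union of these increasing spaces is a core.
Hence the Trotter--Kato theorem gives the convergence for constant damping, and then for piecewise constant damping.

Let $\tilde g^j$ be the solution with another damping $\tilde\gamma$ and the same initial value.
Then
\[
\frac{\dd}{\dd t}\|g^j-\tilde g^j\|^2\le\frac{(\gamma-\tilde\gamma)^2}{2\gamma}\ip{N\tilde g^j}{\tilde g^j},
\qquad
\int_{t_0}^t2\tilde\gamma\ip{N\tilde g^j}{\tilde g^j}\,\dd s\le\|g(t_0)\|^2 .
\]
Thus, if step functions $\tilde\gamma$ tend to $\gamma$ uniformly on $[t_0,t]$, then $\tilde g^j(t)\to g^j(t)$ uniformly in $j$.
The laws of the corresponding solutions of \eqref{eq:sde} converge weakly, because the coefficients are locally Lipschitz and solutions do not explode.
Therefore $g^j(t)$ converges, and its limit is $g(t)$.
\end{proof}

Now let $\gamma$ be constant.
For $0\le\lambda\le\gamma/2$, put
\[
G=\gamma N-\lambda,\qquad L=A-G .
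\]
On odd functions, $G\ge\gamma-\lambda\ge\lambda$, and $G$ is invertible.
For even $h\in\cC$, define the quadratic forms
\begin{equation}
\label{eq:forms}
D_\lambda(h)=\gamma\ip{Nh}{h}+\ip{G^{-1}Ah}{Ah},
\qquad
S_\lambda(h)=D_\lambda(h)-\lambda\|h\|^2 .
\end{equation}
On $\cH^j$ we write $A$ for $\Pi^jA$.
This preserves \eqref{eq:structure} and does not change the forms \eqref{eq:forms}.

If $p=Lw$, then $p_+=Aw_--Gw_+$ and $w_-=G^{-1}(Aw_+-p_-)$.
Substitution gives, both on $\cC$ and on $\cH^j$,
\begin{align}
-\ip{Rw}{p}&=S_\lambda(w_+)-\ip{G^{-1}p_-}{p_-},
\label{eq:id1}\\
S_\lambda(w_+,h)&=-\ip{p_+}{h}+\ip{p_-}{G^{-1}Ah}\qquad(h\text{ even}),
\label{eq:id2}
\end{align}
where $S_\lambda(\cdot,\cdot)$ is the associated bilinear form.

We choose the Lyapunov function
\begin{equation}
\label{eq:E}
\cE=\|p\|^2-\lambda\ip{Rw}{p},\qquad p=Lw .
\end{equation}
In the next two lemmas, $0<\lambda\le\gamma/2$ and $w$ takes values in $\cH^j$.

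\begin{lem}
\label{lem:decrease}
Suppose that $\dot w=Lw$. Then
\begin{equation}
\label{eq:decrease}
\dot\cE\le-2(\gamma-2\lambda)\|p_-\|^2\le0,
\qquad
\frac{\dd}{\dd t}\|p\|^2\le2\lambda\bigl(2\|p_+\|^2-\|p\|^2\bigr).
\end{equation}
\end{lem}

\begin{proof}
We have $\dot w=p$ and $\dot p=Lp$. Hence
\[
\frac{\dd}{\dd t}\|p\|^2=-2\ip{Gp}{p}\le2\lambda\|p_+\|^2-2(\gamma-\lambda)\|p_-\|^2,
\]
which gives the second inequality.
By \eqref{eq:structure}, the operator $RL$ is symmetric. Therefore
\[
\frac{\dd}{\dd t}\ip{Rw}{p}=\ip{Rp}{p}+\ip{w}{RLp}=2\ip{Rp}{p}=2\|p_+\|^2-2\|p_-\|^2 .
\]
Subtracting $\lambda$ times this identity gives the first inequality.
\end{proof}

\begin{lem}
\label{lem:positive}
Suppose that, for some $\sigma\in[0,1)$,
\begin{equation}
\label{eq:KP}
S_\lambda(h)\ge\sigma D_\lambda(h)\qquad\text{for all even }h\in\cC .
\end{equation}
Then $\cE\ge\|p_+\|^2$.
If $\sigma>0$, then also $\cE\le\frac2\sigma\|p\|^2$, and $L$ is invertible on $\cH^j$ with $\lambda\|L^{-1}\|\le3/\sigma$.
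\end{lem}

\begin{proof}
By \eqref{eq:id1},
\begin{equation}
\label{eq:Esum}
\cE=\|p_+\|^2+\ip{(1-\lambda G^{-1})p_-}{p_-}+\lambda S_\lambda(w_+),
\end{equation}
and the last two terms are non-negative.

Let $\sigma>0$, and write $S=S_\lambda(w_+)$ and $D=D_\lambda(w_+)$.
We have $\lambda\|w_+\|^2\le(1-\sigma)D$ and $\lambda\|G^{-1}Aw_+\|^2\le D$. Thus
\[
q^2:=\|w_+\|^2+\|G^{-1}Aw_+\|^2\le\frac{2-\sigma}{\sigma\lambda}S .
\]
Identity \eqref{eq:id2} with $h=w_+$ gives $S\le q\|p\|$.
Consequently,
\[
\lambda q\le(2/\sigma-1)\|p\|,\qquad \lambda S\le(2/\sigma-1)\|p\|^2 .
\]
The second bound and \eqref{eq:Esum} give $\cE\le\frac2\sigma\|p\|^2$.
The first gives $\lambda\|w\|\le\lambda q+\lambda\|G^{-1}p_-\|\le\frac3\sigma\|p\|$.
\end{proof}

\begin{thm}
\label{thm:general}
Let $\gamma$ be constant and $0<\lambda\le\gamma/2$.
Then $\Lambda(f,\gamma)\ge\lambda$ if and only if
\begin{equation}
\label{eq:poincare}
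\lambda\|h\|^2\le\gamma\|\nabla_vh\|^2+\ip{(\gamma N-\lambda)^{-1}Ah}{Ah}
\qquad\text{for all even }h\in\cC,
\end{equation}
that is, if and only if \eqref{eq:KP} holds with $\sigma=0$.
Moreover, \eqref{eq:KP} implies
\begin{equation}
\label{eq:bound}
\|P_t\|\le\min\Bigl\{4(1+\lambda t),\ \frac{4\gamma}{\gamma-2\lambda},\ \frac{2}{\sqrt\sigma}\Bigr\}\,\e^{-\lambda t}
\qquad(t\ge0),
\end{equation}
where a fraction with denominator zero is read as $+\infty$.
\end{thm}

\begin{proof}
Assume \eqref{eq:KP}.
By Lemma~\ref{lem:galerkin}, it suffices to prove \eqref{eq:bound} for a solution $g$ in $\cH^j$ with $\|g(0)\|=1$.
For any solution of $\dot w=Lw$, Lemmas~\ref{lem:decrease} and~\ref{lem:positive} give $\|p_+(t)\|^2\le\cE(0)$, and then
\begin{equation}
\label{eq:pbound}
\|p(t)\|^2\le\max\{\|p(0)\|^2,\,2\cE(0)\}.
\end{equation}
If $\sigma>0$, we take $w=\e^{\lambda t}L^{-1}g$.
Then $p=\e^{\lambda t}g$, and \eqref{eq:pbound} gives the third bound in \eqref{eq:bound}.

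For the other two bounds, we take $w=\e^{\lambda t}(\lambda+\gamma N-A)^{-1}g$, so that
\begin{equation}
\label{eq:gw}
\e^{\lambda t}g=2\lambda w-p .
\end{equation}
At $t=0$ we have $\lambda\|w\|^2\le\ip{g}{w}$.
This yields $\lambda\|w(0)\|\le1$ and $\|p(0)\|=\|2\lambda w(0)-g(0)\|\le1$.
Hence $\cE(0)\le2$ and $\|p(t)\|\le2$.
Since $\dot w=p$, we get $\lambda\|w(t)\|\le1+2\lambda t$, and \eqref{eq:gw} gives the first bound.

Suppose that $\delta=\gamma-2\lambda>0$.
By \eqref{eq:decrease}, $\int_0^\infty\|p_-\|^2\dd t\le1/\delta$.
By \eqref{eq:id1}, $\frac{\dd}{\dd t}\ip{Rw}{w}\le\frac2\lambda\|p_-\|^2$.
Thus $\lambda^2\ip{Rw}{w}\le1+2\lambda/\delta=\gamma/\delta$ at all times.
Since
\[
\frac{\dd}{\dd t}\|w\|^2\le2\lambda\|w_+\|^2-2(\gamma-\lambda)\|w_-\|^2=\gamma\ip{Rw}{w}-\delta\|w\|^2,
\]
we obtain $\lambda\|w\|\le\gamma/\delta$.
Now \eqref{eq:gw} gives the second bound.
In particular, \eqref{eq:poincare} implies $\Lambda(f,\gamma)\ge\lambda$.

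Conversely, suppose that $\Lambda(f,\gamma)\ge\lambda$ and that \eqref{eq:poincare} fails.
Let $I(s)$ be the infimum of $D_s(h)$ over even $h\in\cC$ with $\|h\|=1$.
This function is continuous, because $D_s\le D_{s'}\le\frac{\gamma-s}{\gamma-s'}D_s$ for $s\le s'$.
Since $I(0)\ge0$ and $I(\lambda)<\lambda$, there is $s\in[0,\lambda)$ with $I(s)=s$.
In particular, $S_s\ge0$.

As $s<\Lambda(f,\gamma)$, the operator $A-\gamma N+s$ has a bounded inverse on $\cH$. Let $K$ be its norm.
Fix an even $h\in\cC$.
Since $\cC$ is a core, there are $w^i\in\cC$ with $(A-\gamma N+s)w^i\to-h$.
Identities \eqref{eq:id2} and \eqref{eq:id1} give
\[
S_s(w^i_+,h)\to\|h\|^2,\qquad \limsup_iS_s(w^i_+)\le K\|h\|^2 .
\]
The Cauchy--Schwarz inequality for $S_s$ yields $\|h\|^2\le KS_s(h)$.
Hence $I(s)\ge s+1/K$, a contradiction.
\end{proof}

\begin{rem}
Let $f=\omega^2x^2/2$ and $\lambda=\gamma/2$, and let $w$ be linear in $(x,v)$.
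Then $w_+=\e^{\lambda t}X(t)\,\omega x$, where $X$ solves \eqref{eq:ode}, and \eqref{eq:Esum} becomes
\[
\cE=2\e^{\gamma t}\Bigl(f(X)-\frac{\gamma^2}{8}X^2+\frac12\Bigl(\dot X+\frac\gamma2X\Bigr)^2\Bigr).
\]
This has the form \eqref{eq:TT}.
In general, $S_\lambda$ takes the place of the modified quantity $f-f_*-c|x-x_*|^2$.
Theorem~\ref{thm:general} shows that its non-negativity is necessary as well as sufficient.
\end{rem}

\section{Dynamical system with constant damping and $\nabla^2f\succeq\mu I$}

We now decide for which $\lambda$ inequality \eqref{eq:poincare} holds on the whole class $\cF(\mu,m)$.
Recall $\theta$ and $\lambda_*$ from \eqref{eq:theta}.

\begin{lem}
\label{lem:static}
Suppose that $f\in\cF(\mu,m)$ and $0<\lambda\le\lambda_*$.
Put $\Theta=\max\{\theta(\lambda),2/3\}$.
Then every even $h\in\cC$ satisfies
\begin{equation}
\label{eq:static}
\lambda\|h_0\|^2\le\Theta\bigl(S_\lambda(h)+\lambda\|h_0\|^2\bigr),
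\end{equation}
and \eqref{eq:KP} holds with $\sigma=\frac34(1-\Theta)$.
If $\mu\ge0$, then also
\begin{equation}
\label{eq:static2}
\|h_0\|\le\sqrt2\,\|h_2\|+m^{-1/2}\|(Ah)_1\| .
\end{equation}
\end{lem}

\begin{proof}
Let $\Delta_f=\Delta-\nabla f\cdot\nabla$.
This operator is essentially self-adjoint on $\mathrm{C}_c^\infty(\R^n)$ in $L^2(\pi)$, and its kernel consists of the constants \cite{BGL}.
Hence $\|h_0\|$ is the supremum of $\ip{h_0}{\Delta_f\phi}$ over $\phi\in \mathrm{C}_c^\infty$ with $\|\Delta_f\phi\|=1$.
For such $\phi$, put $q=\|\nabla\phi\|^2$.
The Poincar\'e inequality and Bochner's formula give
\[
q\le\frac1m,\qquad
\|\nabla^2\phi\|^2=1-\int\nabla^2f(\nabla\phi,\nabla\phi)\,\dd\pi\le1-\mu q,
\]
where matrices carry the Frobenius norm.

The function $\psi=\nabla^2\phi(v,v)-\Delta\phi$ has Hermite degree two, and $\|\psi\|^2=2\|\nabla^2\phi\|^2$.
Since $A(v\cdot\nabla\phi)=-\Delta_f\phi-\psi$, we have
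\begin{equation}
\label{eq:virial}
\ip{h_0}{\Delta_f\phi}=\ip{(Ah)_1}{v\cdot\nabla\phi}-\ip{h_2}{\psi}
\le\sqrt q\,\|(Ah)_1\|+\sqrt{2(1-\mu q)}\,\|h_2\| .
\end{equation}
This proves \eqref{eq:static2}.
Next, put
\[
Y=S_\lambda(h)+\lambda\|h_0\|^2
=\sum_{k\ge2}(\gamma k-\lambda)\|h_k\|^2+\sum_{k\ge1}\frac{\|(Ah)_k\|^2}{\gamma k-\lambda}.
\]
Applying the Cauchy--Schwarz inequality to \eqref{eq:virial}, for $\phi$ and for $-\phi$, we get
\[
\lambda\ip{h_0}{\Delta_f\phi}^2\le\Bigl(\lambda(\gamma-\lambda)q+\frac{2\lambda(1-\mu q)}{2\gamma-\lambda}\Bigr)Y .
\]
The factor in parentheses is affine in $q$.
It is at most $2/3$ at $q=0$ and equals $\theta(\lambda)$ at $q=1/m$.
This proves \eqref{eq:static}, that is, $S_\lambda(h)\ge(1-\Theta)Y$.
Finally, $Y\ge\frac34D_\lambda(h)$, because $\gamma k-\lambda\ge\frac34\gamma k$ for $k\ge2$.
\end{proof}

The next lemma shows that this estimate is optimal.
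The example lives in high dimension, where the radius of a thin shell is coupled to the kinetic energy.

\begin{lem}
\label{lem:example}
Suppose that $\lambda_*<\lambda\le\gamma/2$.
Then \eqref{eq:poincare} fails for some $f\in\cF(\mu,m)$.
\end{lem}

\begin{proof}
\emph{Step 1: the potential.}
Since $\theta(\lambda)>1$, we can fix $m'>m$ such that
\[
Z:=\gamma-\lambda+\frac{2(m'-\mu)}{2\gamma-\lambda}>\frac{m'}{\lambda}.
\]
Put $k=\max\{m',m'-\mu\}$ and $e_1=(1,0)^\top$.
Choose an orthonormal basis $\tau,\tau^\perp$ of $\R^2$ with $\tau\cdot e_1=\sqrt{(m'-\mu)/k}$.
If $\mu\le0$, then $\tau=e_1$.
The matrix
\[
H=\mu I+k\,e_1e_1^\top+M\,\tau^\perp(\tau^\perp)^\top
\]
satisfies $\tau^\top H\tau=m'$.
Hence we can fix $M>0$ so large that $H\succ m_1I$ for some $m_1>m$.

For a large integer $d$, write $x=(z,y)\in\R^{d+1}\times\R$, and put
\[
\rho=\sqrt{d/k},\qquad \xi=(|z|-\rho,\ y)^\top,\qquad s=\tau^\perp\cdot\xi,\qquad
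\eta(u)=\tfrac12\max\{u-\sqrt\rho,0\}^2 .
\]
Define
\[
f_d(x)=\frac\mu2|x|^2+(k-\mu)\rho|z|+M\Bigl(\frac{s^2}{2}-\eta(|s|)\Bigr)+k\,\eta(\xi_1)+k\,\eta(|\xi_2|).
\]
The function $s^2/2-\eta(|s|)$ is convex and $\sqrt\rho$-Lipschitz, and $k>\mu$.
Thus, for large $d$, the function $f_d-\frac\mu2|x|^2$ is convex in $\xi$ and non-decreasing in $\xi_1$.
It is therefore convex in $x$.
Moreover, $f_d$ grows quadratically, because $\mu+k>0$.

Under the measure $\pi\propto\e^{-f_d}$, the direction $\zeta=z/|z|$ is uniform on the sphere $S^d$ and independent of $\xi$.
The density of $\xi$ on $\{\xi_1>-\rho\}$ is proportional to $\e^{-W}$, where $W=f_d-d\log(\rho+\xi_1)$.
Since $d=k\rho^2$, Taylor expansion shows that
\[
W(\xi)-W(0)\to\tfrac12\xi^\top H\xi\qquad(d\to\infty)
\]
in $\mathrm{C}^2$ on bounded sets.
The function $W$ is convex for large $d$.
This is clear if $\mu>0$.
If $\mu\le0$, its variables separate, and almost everywhere
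\[
\partial_1^2W\ge\mu+k(1+\rho^{-1/2})^{-2}>0,\qquad \partial_2^2W\ge\mu+\min\{M,k\}>0 .
\]
Consequently, $\xi$ has exponential tails uniformly in $d$, and its moments converge to those of $\mathcal N(0,H^{-1})$.

\emph{Step 2: the Poincar\'e inequality.}
Fix $\ell\ge2$, and put $X(\xi)=\xi/\max\{\ell,|\xi|\}$.
For large $d$, we have $\nabla^2W\succeq m_1I$ and $X\cdot\nabla W\ge-1$ on the disc $|\xi|\le\ell$.
By convexity, we also have $X\cdot\nabla W\ge m\ell$ outside the disc.
Let $\phi(\xi)$ be bounded and Lipschitz, with conditional mean zero on the disc.
Integration by parts gives
\[
\mathbb E[\phi^2X\cdot\nabla W]=\mathbb E[\phi^2\operatorname{div}X+2\phi\,X\cdot\nabla\phi]\le\mathbb E[2\phi^2+|\nabla\phi|^2].
\]
We use this outside the disc.
Inside it, we use the Poincar\'e inequality for an $m_1$-strongly convex potential on a convex set.
The result is
\[
\mathbb E\phi^2\le\frac1{m_1}\mathbb E|\nabla\phi|^2+\frac1{m\ell}\,\mathbb E[3\phi^2+|\nabla\phi|^2].
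\]
Taking $\ell$ large, we find $m_2>m$ such that the law of $\xi$ satisfies the Poincar\'e inequality with constant $m_2$ for all large $d$.

For a function $\phi(x)$, we argue as in \cite{BJM} and write
$\Var\phi=\mathbb E\Var(\phi\mid\zeta)+\Var\mathbb E(\phi\mid\zeta)$.
The sphere $S^d$ has Poincar\'e constant $d$.
Hence the Cauchy--Schwarz inequality gives
\[
\Var_\pi\phi\le\frac1{m_2}\mathbb E|\nabla_\xi\phi|^2+\frac{\mathbb E|z|^2}{d}\,\mathbb E\bigl[|\nabla\phi|^2-|\nabla_\xi\phi|^2\bigr].
\]
Since $\mathbb E|z|^2/d\to1/k<1/m$, the Poincar\'e constant of $\pi$ exceeds $m$ for large $d$.

\emph{Step 3: the test function.}
Put $\beta=2k\,\tau\cdot e_1/(2\gamma-\lambda)$ and $a=\beta e_1+(\gamma-\lambda)\tau$, so that $a\cdot\tau=Z$.
Let
\[
h=a\cdot(\xi-\mathbb E\xi)+\frac{\beta}{2k\rho}\bigl(|v|^2-d-2\bigr).
\]
We have $\nabla_\xi f_d=k\rho\,e_1+\mathrm O(|\xi|)$ uniformly in $d$, and $Ah$ has Hermite degree one.
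Therefore, as $d\to\infty$,
\[
\|Ah\|^2\to|a-\beta e_1|^2=(\gamma-\lambda)^2,\qquad
\|h_2\|^2\to\frac{\beta^2}{2k},\qquad
\|h_0\|^2\to a^\top H^{-1}a\ge\frac{(a\cdot\tau)^2}{\tau^\top H\tau}=\frac{Z^2}{m'} .
\]
It follows that
\[
\lim_{d\to\infty}S_\lambda(h)\le\gamma-\lambda+\frac{(2\gamma-\lambda)\beta^2}{2k}-\frac{\lambda Z^2}{m'}
=Z\Bigl(1-\frac{\lambda Z}{m'}\Bigr)<0 .
\]

Fix a large $d$, and mollify $f_d$.
This preserves the convexity of $f_d-\frac\mu2|x|^2$.
The function $f_d$ is the sum of a Lipschitz function and a function with Lipschitz gradient.
Hence its mollifications converge uniformly, and their gradients converge almost everywhere with uniformly linear growth.
Thus a sufficiently fine mollification $f$ belongs to $\cF(\mu,m)$ and still gives $S_\lambda(h)<0$, after $h$ is recentred.
Finally, mollifying $h$ and cutting it off in $x$ approximates it by even elements of $\cC$ in the norm $\|h\|+\|Ah\|+\|Nh\|$.
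The form $S_\lambda$ is continuous in this norm.
\end{proof}

We also need the quadratic function $f=\omega^2x^2/2$ on $\R$, whose solution operator we denote by $P_t^\omega$.
The orthonormal functions $\omega x$ and $v$ span an invariant plane, on which $A-\gamma N$ has the matrix
\begin{equation}
\label{eq:matrix}
Q_\omega=\begin{pmatrix}0&\omega\\-\omega&-\gamma\end{pmatrix}.
\end{equation}
In particular, $\|P_t^\omega\|\ge\|\e^{tQ_\omega}\|\ge(\det\e^{tQ_\omega})^{1/2}=\e^{-\gamma t/2}$.

\begin{thm}
\label{thm:exact}
Let $m>0$, $\mu\le m$, and let $\gamma>0$ be constant. Then
\[
\inf_{f\in\cF(\mu,m)}\Lambda(f,\gamma)=\lambda_*,
\]
where the infimum runs over all dimensions.
Every $f\in\cF(\mu,m)$ satisfies \eqref{eq:bound} with $\lambda=\lambda_*$ and $\sigma=\frac34\min\{1-\theta(\lambda_*),\frac13\}$.
For convex potentials,
\[
\max_{\gamma>0}\ \inf_{f\in\cF(0,m)}\Lambda(f,\gamma)=(2-\sqrt2)\sqrt m,
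\]
and the maximum is attained at $\gamma=(2-1/\sqrt2)\sqrt m$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:static} and Theorem~\ref{thm:general} give \eqref{eq:bound}, and hence $\Lambda(f,\gamma)\ge\lambda_*$.
If $\lambda_*=\gamma/2$, the function $mx^2/2$ attains this value.
If $\lambda_*<\gamma/2$, then Lemma~\ref{lem:example} and Theorem~\ref{thm:general} show that the infimum is below every $\lambda\in(\lambda_*,\gamma/2]$.

For $\mu=0$, the inequality of arithmetic and geometric means gives
\[
m\,\theta(\lambda)=\lambda\Bigl(\frac{2\gamma-\lambda}{2}+\frac{2m}{2\gamma-\lambda}-\frac\lambda2\Bigr)\ge\lambda\Bigl(2\sqrt m-\frac\lambda2\Bigr),
\]
with equality when $2\gamma-\lambda=2\sqrt m$.
The right-hand side equals $m$ at $\lambda_0=(2-\sqrt2)\sqrt m$.
Hence $\lambda_*\le\lambda_0$ for every $\gamma$.
Equality holds at $\gamma=\sqrt m+\lambda_0/2$, which exceeds $2\lambda_0$.
\end{proof}

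\begin{thm}
\label{thm:strong}
Suppose that $f$ is $\mu$-strongly convex and $\gamma>0$ is constant.
Put $\nu=|\gamma^2/4-\mu|^{1/2}$.
Then $\lambda_*=\gamma/2-\operatorname{Re}\sqrt{\gamma^2/4-\mu}$ for $m=\mu$, and
\[
\|P_t\|\le4\bigl(1+\lambda_*\min\{t,1/\nu\}\bigr)\e^{-\lambda_*t}\le20\sup_{\omega^2\ge\mu}\|P_t^\omega\|
\qquad(t\ge0).
\]
\end{thm}

\begin{proof}
For $m=\mu$ we have $\theta(\lambda)=\lambda(\gamma-\lambda)/\mu$, which gives the formula for $\lambda_*$.
If $\gamma>2\sqrt\mu$, then $\gamma/(\gamma-2\lambda_*)=1+\lambda_*/\nu$.
If $\gamma<2\sqrt\mu$, then $\sigma\ge\nu^2/(4\mu)$ in Theorem~\ref{thm:exact}, so that
$2/\sqrt\sigma\le4\sqrt\mu/\nu\le4(1+\lambda_*/\nu)$.
Thus \eqref{eq:bound} gives the first inequality in all cases.

For the second inequality, let $t>0$.
If $\gamma\ge2\sqrt\mu$, take $\omega^2=\mu$.
The upper left entry of $\e^{tQ_\omega}$ is
\[
\e^{-\lambda_*t}\Bigl(1+\lambda_*\int_0^t\e^{-2\nu s}\dd s\Bigr)\ge\e^{-\lambda_*t}\Bigl(1+\frac{\lambda_*t}{1+2\nu t}\Bigr).
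\]
If $\gamma<2\sqrt\mu$, choose $\nu'\in[\nu,\nu+4/t]$ with $\cos\nu't=0$, and take $\omega^2=\nu'^2+\gamma^2/4$.
Then $\e^{tQ_\omega}=\pm\e^{-\gamma t/2}(Q_\omega+\frac\gamma2I)/\nu'$, whose norm is
\[
\e^{-\lambda_*t}\,\frac{\omega+\lambda_*}{\nu'}\ge\e^{-\lambda_*t}\Bigl(1+\frac{\lambda_*t}{4+\nu t}\Bigr).
\]
Both lower bounds are at least $\frac15(1+\lambda_*\min\{t,1/\nu\})\e^{-\lambda_*t}$.
\end{proof}

\begin{rem}
Suppose that $f$ is $\mu$-strongly convex, $\gamma<2\sqrt\mu$, and $v(0)$ is standard Gaussian and independent of $x(0)$.
Then the law $\pi_t$ of $x(t)$ satisfies
\[
\chi^2(\pi_t\mid\pi)\le\max\Bigl\{3,\ \frac{4\mu}{4\mu-\gamma^2}\Bigr\}\,\e^{-\gamma t}\,\chi^2(\pi_0\mid\pi).
\]
Indeed, take $\lambda=\gamma/2$ and $p=\e^{\lambda t}g$ in $\cH^j$.
At $t=0$ the function $p$ has Hermite degree zero, so \eqref{eq:id2} gives $S_\lambda(w_+)\le\|p\|\|w_0\|$.
With \eqref{eq:static} and \eqref{eq:Esum}, this yields $\|p_0(t)\|^2\le\cE(0)\le\|p(0)\|^2/(1-\Theta)$.
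Thus the number $2/3$ affects only the prefactor $3=1/(1-\frac23)$ and not the exponent.
\end{rem}

\section{Dynamical system with damping $r/t^\alpha$}

We turn to $\gamma(t)=r/t^\alpha$ for $t\ge t_0>0$, where $r>0$ and $0<\alpha\le1$.
We assume $f\in\cF(0,m)$.
This includes every $m$-strongly convex potential.
In this section, $C$ denotes constants that depend only on $r,\alpha,m,t_0$.
Put
\[
T=\max\bigl\{1,\ t_0,\ (3r^2/m)^{1/(2\alpha)}\bigr\}.
\]
For $t\ge T$, we have $\gamma^2\le m/3$ and $0\le-\dot\gamma\le\gamma^2/r$.

We work in $\cH^j$ and use \eqref{eq:E} with $\lambda=\gamma(t)/2$. That is,
\[
p=\exp\Bigl(\frac12\int_T^t\gamma\Bigr)g,\qquad
L=A-\gamma\bigl(N-\tfrac12\bigr),\qquad
w=L^{-1}p,\qquad
\cE=\|p\|^2-\frac\gamma2\ip{Rw}{p}.
\]
Then $\dot p=Lp$.
For $t\ge T$ we have $\theta(\gamma/2)\le3/4$.
Hence Lemmas~\ref{lem:positive} and~\ref{lem:static} apply with $\sigma=3/16$, and they give
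\begin{equation}
\label{eq:frozen}
\gamma\|L^{-1}\|\le32,\qquad \|p_+\|^2\le\cE\le11\|p\|^2 .
\end{equation}
The variation of $\gamma$ produces a remainder in $\dot\cE$, which we estimate in two steps.

\begin{lem}
\label{lem:almost}
For $t\ge T$, we have $\dot\cE\le17|\dot\gamma|\,\|w\|\,\|p\|$.
\end{lem}

\begin{proof}
We regard $\cE$ as a function of $p$ and $\gamma$.
By Lemma~\ref{lem:decrease}, the variation of $p$ makes a non-positive contribution to $\dot\cE$.
Put $J=N-\frac12$.
Since $\partial_\gamma L^{-1}=L^{-1}JL^{-1}$ and $RL^{-1}$ is symmetric,
\[
\partial_\gamma\cE=-\tfrac12\ip{Rw}{p}-\tfrac\gamma2\ip{Jw}{Rw}.
\]
Furthermore, $|\ip{Jw}{Rw}|\le\ip{Jw}{w}+\|w\|^2$, $\gamma\ip{Jw}{w}=-\ip{p}{w}$, and $\gamma\|w\|\le32\|p\|$.
Therefore $|\partial_\gamma\cE|\le17\|w\|\|p\|$.
\end{proof}

\begin{lem}
\label{lem:remainder}
Put $c=\min\{1,r/26\}$ and $F(t)=\max_{T\le s\le t}\|p(s)\|^2$.
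Then $\|w\|\le C\gamma^{c/2-1}\sqrt{F}$ for $t\ge T$.
\end{lem}

\begin{proof}
Put $\kappa=1+4/r$, and define
\[
K=\gamma(N+\kappa)-A=\gamma\bigl(\kappa+\tfrac12\bigr)-L,\qquad u=K^{-1}p .
\]
Then $\gamma\kappa\|u\|\le\|p\|$.
Since $w=\gamma(\kappa+\frac12)L^{-1}u-u$, inequality \eqref{eq:frozen} gives $\|w\|\le C\|u\|$.
It therefore suffices to show that $U=\gamma^2\|u\|^2$ satisfies $U\le C\gamma^cF$.

We have $\dot u=Lu+|\dot\gamma|y$, where $y=K^{-1}(N+\kappa)u$.
Pairing $Ky=(N+\kappa)u$ with $y$ gives
$\gamma\|(N+\kappa)^{1/2}y\|\le\|(N+\kappa)^{1/2}u\|$.
Hence
\[
\gamma\ip{y}{u}\le\|u\|\Bigl(\|u\|^2+\frac{\ip{Nu}{u}}{\kappa}\Bigr)^{1/2}\le\|u\|^2+\frac{\ip{Nu}{u}}{2\kappa}.
\]
In $\dot U$, the contribution of the first term on the right cancels the term $2\gamma\dot\gamma\|u\|^2$.
Using $|\dot\gamma|/\kappa\le\gamma^2/4$, we obtain
\begin{equation}
\label{eq:U}
\dot U\le\gamma^3\Bigl(\|u\|^2-\frac74\ip{Nu}{u}\Bigr).
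\end{equation}

Next, $(Au_+)_1=\gamma(1+\kappa)u_1-p_1$ has norm at most $3\|p\|$.
Thus \eqref{eq:static2} gives $\|u_0\|^2\le\frac94\|u_2\|^2+\frac{81}{m}\|p\|^2$, and so
\[
\|u\|^2\le\frac{13}{8}\ip{Nu}{u}+\frac{81}{m}\|p\|^2 .
\]
Inserting this into \eqref{eq:U} yields $\dot U\le-\frac{\gamma}{13}U+C\gamma^3\|p\|^2$.
Since $c|\dot\gamma|/\gamma\le\gamma/26$, it follows that
\[
\frac{\dd}{\dd t}(\gamma^{-c}U)\le\gamma\Bigl(-\frac1{26}\gamma^{-c}U+CF\Bigr).
\]
As $F$ is non-decreasing and $U(T)\le F(T)$, we conclude that $\gamma^{-c}U\le CF$.
\end{proof}

\begin{thm}
\label{thm:vanishing}
Suppose that $f\in\cF(0,m)$ and $\gamma(t)=r/t^\alpha$, with $r>0$ and $0<\alpha\le1$.
Then, for $t\ge t_0>0$,
\[
\|g(t)\|^2\le C\,\|g(t_0)\|^2\times
\begin{cases}
t^{-r}&(\alpha=1),\\[2pt]
\e^{-\frac{r}{1-\alpha}t^{1-\alpha}}&(0<\alpha<1),
\end{cases}
\]
where $C$ depends only on $r,\alpha,m,t_0$.
No bound of smaller order in $t$ holds uniformly in $g(t_0)$, even for $f=mx^2/2$.
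\end{thm}

\begin{proof}
The second inequality in \eqref{eq:decrease} uses only $\dot p=Lp$, so it remains valid.
Together with \eqref{eq:frozen}, it gives
$F(t)\le\max\{F(T),\,2\max_{T\le s\le t}\cE(s)\}$.
By Lemmas~\ref{lem:almost} and~\ref{lem:remainder},
\[
F(t)\le22F(T)+C\int_T^t|\dot\gamma|\,\gamma^{c/2-1}F\,\dd s .
\]
Since $\int_T^\infty|\dot\gamma|\gamma^{c/2-1}\dd s=\frac2c\gamma(T)^{c/2}$, Gronwall's inequality gives $F(t)\le CF(T)$.
Moreover, $F(T)=\|g(T)\|^2\le\|g(t_0)\|^2$.
This proves the bound in $\cH^j$, and Lemma~\ref{lem:galerkin} transfers it to $\cH$.

For $f=mx^2/2$, the solution operator on the invariant plane of \eqref{eq:matrix} has determinant $\exp(-\int_{t_0}^t\gamma)$.
Its squared norm is at least this number.
\end{proof}

\section{Conclusion}

We constructed a Lyapunov function for the kinetic Langevin dynamics from the symmetry under velocity reversal.
For constant damping, it certifies every valid $L^2$ rate up to $\gamma/2$, and it yields the exact worst-case rate on each class $\cF(\mu,m)$.
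In particular, the factor $2/3$ that limits \eqref{eq:ode} on strongly convex functions is absent from the $\chi^2$ rates of \eqref{eq:sde}, both for constant damping and for the dampings $r/t^\alpha$.

Some questions remain open.
We do not know whether $\|P_t\|\le\sup_{\omega^2\ge\mu}\|P_t^\omega\|$ holds without the factor $20$ of Theorem~\ref{thm:strong}.
The examples in Lemma~\ref{lem:example} have growing dimension, so the worst-case rate may be better in a fixed dimension when $\mu<m$.
It would also be useful to find an analogue of \eqref{eq:E} for discretizations that preserve the symmetry under velocity reversal.

\end{document}
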